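\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Two-sample extended empirical likelihood by rescaling the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Tsao (2013) extended the two-sample empirical likelihood to the whole parameter space and stated that a second order version matches the Bartlett correction. We derive its limit law and stochastic expansion from one deterministic estimate, under weaker conditions and without Lagrange multipliers. The accompanying claim of an $O(n^{-2})$ coverage error is false as stated. We give a counterexample and, under a stronger form of Cram\'er's condition, find the missing term and determine exactly when the claim holds.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Empirical likelihood (Owen, 1988, 1990) produces confidence regions without a parametric model. DiCiccio et al. (1991) showed that it admits a Bartlett correction, and Jing (1995) and Liu et al. (2008) carried this over to the difference of two means. Tsao (2013) proposed to improve coverage by dilating the regions instead, and Tsao and Wu (2013) let the dilation grow with the level so that the regions fill the parameter space. Wu and Tsao (2013) applied this construction to the original two-sample empirical likelihood (OEL). Their main result, Theorem 3, makes two assertions about the resulting extended empirical likelihood (EEL). The first is that it agrees with the Bartlett corrected statistic up to $O_p(n^{-3/2})$. The second is that its coverage error is $O(n^{-2})$.

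Their proofs are in a technical report that we have not seen. In the companion papers (Tsao and Wu, 2013, 2014, 2015), the method is to differentiate the Lagrange representation of the OEL, locate the preimage of the true parameter, and combine a Taylor expansion with the known asymptotics of the OEL. Coverage is then deduced from the principle that an $O_p(n^{-3/2})$ change in the statistic does not affect an $O(n^{-2})$ coverage error; see (2.9) in Tsao and Wu (2013). This principle is not valid in general.

In this paper we use the fact that dilating the parameter about its estimate merely rescales the centred weights. One estimate based on this fact, Lemma 2, gives the chi-square limits of both the OEL and the EEL. It also gives the first assertion in full, with three moments in place of fifteen and no Cram\'er condition. No earlier result on empirical likelihood is needed for these.

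The second assertion cannot be proved at its stated strength, because it fails even for normal samples (Section 4). Theorem 4 replaces it. The sharp part of that theorem recovers the $O(n^{-2})$ error when the exponent in the expansion factor is $O(n^{-1})$. This part takes a longer argument and assumes a stronger Cram\'er condition than that of Wu and Tsao (2013).

\section{Two-sample empirical likelihood}

Consider independent random samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from the laws of $X,Y\in\mathbb{R}^d$. Put $\theta_0=EY-EX$, $\hat\theta=\bar Y-\bar X$ and $N=m+n$. As in Wu and Tsao (2013), $m\ge n>d$ and $m/n=O(1)$. Their conditions are as follows.\vspace{0.1in}

\noindent{\em C1.} The covariance matrices $\Sigma_x$ and $\Sigma_y$ are finite and nonsingular.

\noindent{\em C2.} Cram\'er's condition $\limsup_{\|t\|\to\infty}|E\exp(it^T\xi)|<1$ holds for $\xi=X,Y$.

\noindent{\em C3.} $\|X\|$ and $\|Y\|$ have finite moments of order $15$.\vspace{0.1in}

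\noindent Let the components of $\xi_x$ be an orthonormal basis, in $L^2$, of the centred polynomials in $X$ of degree at most five, and define $\xi_y$ likewise. Under ($C3$) these vectors have finite third moments. For Theorem 4($ii$) only, we assume\vspace{0.1in}

\noindent{\em C2$'$.} Cram\'er's condition holds for $\xi=\xi_x,\xi_y$.\vspace{0.1in}

\noindent This is the usual condition for smooth functions of sample moments. It holds if each law has an absolutely continuous component with a density that is positive on some ball (Bhattacharya and Ghosh, 1978). In particular it covers both examples of Wu and Tsao (2013).

The OEL log-likelihood ratio is
\[
l(\theta)=-2\max\Big\{\sum_i\log(mp_i)+\sum_j\log(nq_j):\ \sum_jq_jY_j-\sum_ip_iX_i=\theta\Big\},
\]
where $p$ and $q$ are positive probability vectors, and $l(\theta)=+\infty$ if none are feasible. Its domain is $\Theta_n=\{l<+\infty\}$. We work with the centred weights $w\in\mathbb{R}^N$ and the scaled residuals $a_k\in\mathbb{R}^d$ given by
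\[
w_i=mp_i-1,\quad w_{m+j}=nq_j-1,\quad a_i=-\frac{X_i-\bar X}{m},\quad a_{m+j}=\frac{Y_j-\bar Y}{n}.
\]
The constraints define the affine space
\[
A(\theta)=\Big\{w:\ \sum_{k\le m}w_k=\sum_{k>m}w_k=0,\ \ \sum_kw_ka_k=\theta-\hat\theta\Big\}.
\]
Let $\psi(x)=2\{x-\log(1+x)\}$, with $\psi(x)=+\infty$ for $x\le-1$. Then
\begin{equation}
l(\theta)=\min_{w\in A(\theta)}\sum_k\psi(w_k). \label{primal}
\end{equation}

All deterministic statements below assume that $\hat V=\sum_ka_ka_k^T$ is nonsingular, since otherwise $\Theta_n$ lies in a hyperplane. Under ($C1$) this holds with probability tending to one. Lemma 1 describes the shape of $l$.\vspace{0.15in}

\noindent\textbf{Lemma 1.} \emph{The function $l$ is convex and $\Theta_n$ is bounded and open. Along each ray from $\hat\theta$ to the boundary of $\Theta_n$, $l$ increases continuously and strictly from $0$ to $+\infty$.}\vspace{0.15in}

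\noindent Thus the two-sample regions are convex, like the one-sample regions (Hall and La Scala, 1990), contrary to a remark in Wu and Tsao (2013).

Let $\Pi$ be the orthogonal projection onto the linear space $A(\hat\theta)$, and put
\begin{equation}
u_k=a_k^T\hat V^{-1}(\theta-\hat\theta). \label{u}
\end{equation}
Then $u\in A(\theta)$ and $\Pi u=0$, so $u$ is the shortest vector in $A(\theta)$. It gives the weights of the Euclidean likelihood (Owen, 1991). Define
\[
G(t)=t^{-2}\,l\big(\hat\theta+t(\theta-\hat\theta)\big)\quad(0<t\le1),\qquad G(0)=\sum_ku_k^2 .
\]
Lemma 2 is our main tool. It measures how far $l$ is from being quadratic along a ray.\vspace{0.15in}

\noindent\textbf{Lemma 2.} \emph{If $\sum_ku_k^4\le8^{-4}$, then $\theta\in\Theta_n$ and, for $0\le t\le1$,
\begin{equation}
G(t)=l(\theta)+(1-t)\Big\{\frac23\sum_ku_k^3+O\Big(\sum_ku_k^4\Big)\Big\}, \label{key}
\end{equation}
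where the implied constant is absolute.}\vspace{0.15in}

Finally we recall the Bartlett correction (Liu et al., 2008, Theorem 2). Under ($C1$)--($C3$), for fixed $c>0$,
\begin{equation}
P\{l(\theta_0)\le c_N\}=P(\chi^2_d\le c)+O(n^{-2}),\qquad c_N=c(1+\eta/N). \label{bart}
\end{equation}
Here $\eta$ is nonrandom and bounded, and depends only on $m/n$ and the population moments. This result concerns the OEL alone and supplies the constant in the definition of the EEL. It is not used in the proofs of Theorems 1--4.

\section{Two-sample extended empirical likelihood}

Let $\gamma$ be continuous, strictly increasing and unbounded on $[0,\infty)$, with $\gamma(0)=1$. The composite similarity mapping of Tsao and Wu (2013) is
\[
h(\theta)=\hat\theta+\gamma(l(\theta))(\theta-\hat\theta),\qquad\theta\in\Theta_n .
\]
Theorem 1 shows that the EEL $l^*=l\circ h^{-1}$ is well defined, and that each of its regions is an OEL region dilated by a nonrandom factor.\vspace{0.15in}

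\noindent\textbf{Theorem 1.} \emph{The mapping $h$ fixes only $\hat\theta$, acts as a similarity on each contour of $l$, and is a bijection from $\Theta_n$ onto $\mathbb{R}^d$. For every $c>0$,}
\begin{equation}
l^*(\theta)\le c\quad\Longleftrightarrow\quad l\big(\hat\theta+(\theta-\hat\theta)/\gamma(c)\big)\le c. \label{dilate}
\end{equation}

The first and second order EELs, $l_1^*$ and $l_2^*$, correspond to
\[
\gamma_1(x)=1+\frac{x}{2N},\qquad\gamma_2(x)=1+\frac{\eta}{2N}x^{\delta},\qquad\delta=\delta(N)=O(n^{-1/2}).
\]
The construction presupposes $\eta>0$ and $\delta>0$, so that $\gamma_2$ is increasing and unbounded; compare (3.10) in Tsao and Wu (2013). Theorem 2 gives the limit law.\vspace{0.15in}

\noindent\textbf{Theorem 2.} \emph{Under (C1), each of $l(\theta_0)$, $l_1^*(\theta_0)$ and $l_2^*(\theta_0)$ converges in distribution to $\chi^2_d$.}\vspace{0.15in}

Theorem 3 is the first assertion of the main theorem of Wu and Tsao (2013), under weaker conditions.\vspace{0.15in}

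\noindent\textbf{Theorem 3.} \emph{If (C1) holds and $X$ and $Y$ have finite third moments, then}
\[
l_2^*(\theta_0)=l(\theta_0)\big[1-\eta/N+O_p(n^{-3/2})\big].
\]

Their second assertion is that, under ($C1$)--($C3$) and for any such $\delta$,
\begin{equation}
P\{l_2^*(\theta_0)\le c\}=P(\chi^2_d\le c)+O(n^{-2}). \label{claim}
\end{equation}
Theorem 4 compares the coverage of the EEL directly with that of the Bartlett correction. We write $f_d$ for the $\chi^2_d$ density.\vspace{0.15in}

\noindent\textbf{Theorem 4.} \emph{Assume (C1) and (C3), and fix $c>0$.}

\noindent\emph{(i) There is a constant $K$ such that, outside an event of probability $O(n^{-2})$,}
\[
l(\theta_0)\le c_N-Kn^{-3/2}\ \Longrightarrow\ l_2^*(\theta_0)\le c\ \Longrightarrow\ l(\theta_0)\le c_N+Kn^{-3/2}.
\]
\emph{(ii) If (C2$'$) also holds, then}
\begin{equation}
P\{l_2^*(\theta_0)\le c\}=P\{l(\theta_0)\le c_N\}+\frac{\eta\delta}{N}\,cf_d(c)\log c+O(n^{-2}). \label{sharp}
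\end{equation}

Since ($C2'$) implies ($C2$), we may combine (\ref{sharp}) with (\ref{bart}). Under the conditions of ($ii$), therefore, \emph{the claim (\ref{claim}) holds if and only if $\eta\delta\log c=O(n^{-1})$}. It holds at every level when $\delta=O(n^{-1})$.

Without ($C2'$), part ($i$) gives a coverage error of $O(n^{-3/2})$ whenever (\ref{bart}) holds uniformly near $c$. We do not know whether ($C2$) suffices in ($ii$). For general nonlinear statistics, Cram\'er's condition on the linear part does not even guarantee an Edgeworth expansion with error $o(n^{-1})$; see G\"otze and Bloznelis (2021, Example 1).

The proofs of the lemmas and theorems are in the Appendix.

\section{An example}

We now disprove (\ref{claim}) without using Theorem 4. Take $d=1$, $m=n$ and $X,Y\sim N(0,1)$, so that all the conditions hold. Here $\eta=5/2$, although any positive constant would serve. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

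By (\ref{primal}), the interval $\{l\le c\}$ has the form $\hat\theta+(2/n)^{1/2}[-r_-,r_+]$, where $r_\pm$ depend only on the residuals. They are therefore independent of $(n/2)^{1/2}(\theta_0-\hat\theta)$, which is standard normal. Lemma 2 with $t=0$ gives $l(\hat\theta+(2/n)^{1/2}z)\to z^2$ in probability for each $z$, so $r_\pm\to\sqrt c$ in probability by Lemma 1. By (\ref{dilate}), the coverage of $l_2^*$ is exactly
\[
\pi(\delta)=E\{\Phi(\gamma r_+)+\Phi(\gamma r_-)-1\},\qquad\gamma=1+\eta c^\delta/(4n).
\]
As $x\phi(x)$ is bounded, the derivative of this expectation in $\gamma$ tends to $2\sqrt c\,\phi(\sqrt c)$ when $n\to\infty$ and $\gamma\to1$. The mean value theorem gives
\[
\pi(n^{-1/2})-\pi(n^{-1})=\Big\{\frac\eta2\sqrt c\,\phi(\sqrt c)\log c+o(1)\Big\}n^{-3/2}.
\]
Both exponents are allowed in (\ref{claim}), which would make this difference $O(n^{-2})$. Hence (\ref{claim}) is false for every $c\ne1$. By (\ref{sharp}), the exponent that fails is $\delta=n^{-1/2}$, the one adopted in the companion papers.

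\section*{Appendix}

\noindent\textbf{Proof of Lemma 1.} Convexity follows from (\ref{primal}), since $\psi$ is convex and the constraints are linear. The map $w\mapsto\hat\theta+\sum w_ka_k$ sends the space of vectors with zero sum in each sample onto $\mathbb{R}^d$. The set $\Theta_n$ is the image of the bounded open subset where all $w_k>-1$. So $\Theta_n$ is bounded and open, and the convex function $l$ is continuous on it. Each set $\{l\le c\}$ is the image of a compact set, so $l\to+\infty$ at the boundary. Finally, $l\ge0$ vanishes only at $\hat\theta$, and convexity makes it strictly increasing along rays. \hfill$\Box$\vspace{0.15in}

\noindent\textbf{Proof of Lemma 2.} Put $\psi_t(x)=t^{-2}\psi(tx)$, $\psi_0(x)=x^2$ and $F_t(w)=\sum\psi_t(w_k)$. For $t>0$ we have $A(\hat\theta+t(\theta-\hat\theta))=tA(\theta)$. Hence, for all $t\in[0,1]$, $G(t)$ is the minimum of the convex function $F_t$ over the \emph{same} space $A(\theta)$.

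We first locate the minimizer. Products and quotients of vectors are taken coordinatewise. Let $\beta=\|u\|_4\le1/8$. On the ball $\{w\in A(\theta):\|w-u\|_2\le\beta\}$ we have $\|w\|_\infty\le\|w\|_4\le2\beta\le1/4$. So the map
\[
w\mapsto u+\Pi\{tw^2/(1+tw)\}
\]
takes values within distance $2\|w\|_4^2\le8\beta^2\le\beta$ of $u$, and by Brouwer's theorem it has a fixed point $w^{(t)}$. Since $\Pi u=0$ and
\begin{equation}
\nabla F_t(w)=2w/(1+tw)=2\{w-tw^2/(1+tw)\}, \label{grad}
\end{equation}
we have $\Pi\nabla F_t(w^{(t)})=0$. Thus $w^{(t)}$ is the minimizer.

Using each minimizer as a trial point in the other problem gives
\[
(F_t-F_1)(w^{(t)})\le G(t)-G(1)\le(F_t-F_1)(w^{(1)}).
\]
For $|x|\le1/4$, the logarithmic series gives $\psi_t(x)-\psi_1(x)=(1-t)\{\frac23x^3+O(x^4)\}$. For either minimizer, $\sum w_k^4\le16\beta^4$ and
\[
\Big|\sum w_k^3-\sum u_k^3\Big|\le\|w-u\|_2\,\|w^2+wu+u^2\|_2\le8\beta^2\cdot7\beta^2 .
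\]
Both bounds therefore equal $(1-t)\{\frac23\sum u_k^3+O(\beta^4)\}$. \hfill$\Box$\vspace{0.15in}

\noindent\textbf{Proof of Theorem 1.} On the ray $\hat\theta+re$, $h$ acts by $r\mapsto r\gamma(l(\hat\theta+re))$. By Lemma 1 this increases continuously and strictly from $0$ to $+\infty$, and it exceeds $r$ when $r>0$. At the point where $l=c$ it multiplies $r$ by $\gamma(c)$. All the assertions follow. \hfill$\Box$\vspace{0.15in}

\noindent\textbf{Proof of Theorems 2 and 3.} Take $\theta=\theta_0$. Let $b_i=(1+\|X_i\|^2)^{1/2}$ and $b_{m+j}=(1+\|Y_j\|^2)^{1/2}$. By (\ref{u}), $\max_k|u_k|/b_k=O_p(n^{-1/2})$. Under ($C1$), $\sum b_k^2=O_p(n)$ and $\max b_k=o_p(n^{1/2})$, so $\Delta=\sum|u_k|^3$ is $o_p(1)$. With third moments, $\Delta=O_p(n^{-1/2})$. As $\sum u_k^4\le\Delta^{4/3}$, Lemma 2 applies with probability tending to one.

Lemma 2 at $t=0$ and the central limit theorem give
\[
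l(\theta_0)=(\theta_0-\hat\theta)^T\hat V^{-1}(\theta_0-\hat\theta)+o_p(1)\stackrel{D}{\longrightarrow}\chi^2_d .
\]
At $t=1/\gamma(l^*(\theta_0))$ we have $h^{-1}(\theta_0)=\hat\theta+t(\theta_0-\hat\theta)$, and Lemma 2 gives
\begin{equation}
l^*(\theta_0)=t^2G(t)=t^2\{l(\theta_0)+(1-t)O(\Delta)\}. \label{main}
\end{equation}
By Lemma 1, $l^*(\theta_0)\le l(\theta_0)=O_p(1)$, so $1-t=O_p(n^{-1})$ for both $\gamma_1$ and $\gamma_2$. Theorem 2 follows.

Consequently $\log l_2^*(\theta_0)$ and $1/l(\theta_0)$ are $O_p(1)$. Hence $l_2^*(\theta_0)^\delta=1+O_p(n^{-1/2})$ and, for $\gamma_2$, $t^2=1-\eta/N+O_p(n^{-3/2})$. Substitution in (\ref{main}) proves Theorem 3. \hfill$\Box$\vspace{0.15in}

The rest of the Appendix concerns Theorem 4, and $n$ is large throughout. Let
\[
S=\Big(m^{-1/2}\sum_i\xi_x(X_i),\ n^{-1/2}\sum_j\xi_y(Y_j)\Big),\qquad Z=V^{-1/2}(\theta_0-\hat\theta),
\]
where $V=\Sigma_x/m+\Sigma_y/n$. Both vectors have identity covariance, and $Z$ is linear in $S$. We may therefore use orthonormal coordinates $s=(z,y)$ in which $Z$ is the first block of $S$. Put $S'=S+n^{-3}U$, with $U$ an independent standard normal vector. From now on $\Phi$ and $\phi$ denote the standard normal law and density in any dimension.

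We use the following consequence of Theorem 20.1 of Bhattacharya and Rao (1976). Let $P_j$ be the law of the normalized sum of $j$ i.i.d.\ vectors that have mean zero, identity covariance and finite third moments, and satisfy Cram\'er's condition. There are $K,\alpha>0$ such that, for all Borel $f$ with $|f(x)|\le1+\|x\|$,
\begin{equation}
\Big|\int f\,d(P_j-\Phi)\Big|\le Kj^{-1/2}+K\int\sup_{\|x'-x\|\le2e^{-\alpha j}}|f(x')-f(x)|\,\Phi(dx). \label{BR}
\end{equation}
Lemma 3 turns this first order bound into an error of $O(n^{-2})$ by expanding a convolution, a device due to Bergstr\"om (1951).\vspace{0.15in}

\noindent\textbf{Lemma 3.} \emph{Under (C1), (C2$'$) and (C3), the law of $S'$ is within $O(n^{-2})$ in total variation of a signed measure whose density $g$ satisfies}
\[
\int(1+\|y\|)\sup_z|g(z,y)-\phi(z,y)|\,dy=O(n^{-1/2}).
\]

\noindent\textbf{Proof.} The norm $\|\nu\|_*=\int(1+\|x\|)\,d|\nu|$ is submultiplicative for products and convolutions of signed measures. If $|f(x)|\le1+\|x\|$, the convolution of $f$ with $N(0,n^{-6}I)$ is bounded by $2(1+\|x\|)$ and has gradient $O(n^3(1+\|x\|))$. Apply (\ref{BR}) to this convolution. Since $\|N(0,(1+n^{-6})I)-\Phi\|_*=O(n^{-6})$, we obtain
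\begin{equation}
\|P_j*N(0,n^{-6}I)-\Phi\|_*=O(n^{-1/2})\qquad(j\ge n/5). \label{tv}
\end{equation}

Split each sample into four nearly equal blocks, of sizes $m_i$ and $n_i$. Then $S'$ has the law of $\sum_{i=1}^4D_i(S_i+n^{-3}U_i)$. Here $S_i$ is the analogue of $S$ for the $i$th pair of blocks, the $U_i$ are independent copies of $U$, and $D_i$ multiplies the $X$ and $Y$ parts by $(m_i/m)^{1/2}$ and $(n_i/n)^{1/2}$. Thus $\sum D_i^2=I$ and $I/5\le D_i^2\le I$. By (\ref{tv}), the law of $S'$ is
\[
(\Phi_1+\nu_1)*\cdots*(\Phi_4+\nu_4),\qquad\Phi_i=N(0,D_i^2),\quad\|\nu_i\|_*=O(n^{-1/2}).
\]
Expand this product and discard $\nu_1*\cdots*\nu_4$, which has norm $O(n^{-2})$. One remaining term is $\Phi$. Each of the others has the form $\Phi_i*\nu$ with $\|\nu\|_*=O(n^{-1/2})$. Its density at $(z,y)$ is bounded by a constant times $\int e^{-\|y-y'\|^2/2}|\nu|(dz',dy')$. Multiplying by $1+\|y\|$ and integrating in $y$ gives $O(\|\nu\|_*)$. \hfill$\Box$\vspace{0.15in}

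\noindent\textbf{Proof of Theorem 4($i$).} The sample moments of order at most five are affine functions of $S/\sqrt n$ with bounded coefficients. So there is $\epsilon_0>0$ such that $\|S\|\le3\epsilon_0\sqrt n$ implies $V/2\le\hat V\le2V$, $\sum b_k^4=O(n)$ and $\|a_k\|=O(b_k/n)$.

Fix $\epsilon\in(0,\epsilon_0]$. A mean of $n$ i.i.d.\ centred variables with finite third moments exceeds a fixed positive number with probability $O(n^{-2})$ (Baum and Katz, 1965). We may therefore assume $\|S\|\le\epsilon\sqrt n$. For $\theta=\hat\theta+V^{1/2}z$ with $\|z\|\le4\sqrt c$, we then have
\begin{equation}
u_k=O(n^{-1/2}b_k),\qquad\sum|u_k|^3=O(n^{-1/2}),\qquad\sum u_k^4=O(n^{-1}), \label{size}
\end{equation}
with nonrandom constants. Lemma 2 at $t=0$ gives $l(\theta)\ge\|z\|^2/2-O(n^{-1/2})$. By Lemma 1 it follows that $l(\theta)>3c/2$ for all $\|z\|\ge2\sqrt c$. So if $\|Z\|>4\sqrt c$, then by (\ref{dilate}) all three inequalities in ($i$) fail.

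Suppose $\|Z\|\le4\sqrt c$, and take $\theta=\theta_0$ and $t=1/\gamma_2(c)$. Then $1-t=O(n^{-1})$ and
\[
c/t^2=c_N+\kappa+O(n^{-2}),\qquad\kappa=\frac{\eta\delta}{N}\,c\log c=O(n^{-3/2}).
\]
By (\ref{dilate}), $l_2^*(\theta_0)\le c$ means $G(t)\le c/t^2$. By (\ref{key}), this is
\begin{equation}
l(\theta_0)\le c_N+\kappa-\frac23(1-t)\sum u_k^3+O(n^{-2}). \label{event}
\end{equation}
The right side is $c_N+O(n^{-3/2})$. \hfill$\Box$\vspace{0.15in}

\noindent\textbf{Proof of Theorem 4($ii$).} We show that $\kappa$ in (\ref{event}) contributes $\kappa f_d(c)$, while the cubic term cancels because it is odd. Parity is used in the same way by Barndorff-Nielsen and Hall (1988). We keep the assumption $\|S\|\le\epsilon\sqrt n$.\vspace{0.1in}

\noindent\emph{Step 1: sixth moments.} Outside an event of probability $O(n^{-2})$,
\begin{equation}
\max b_k\le n^{1/5}\quad\mbox{and}\quad\sum b_k^6=O\{n(1+\|S\|)\}. \label{six}
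\end{equation}
The first bound follows from ($C3$) and Markov's inequality. For the second, let $\zeta_k=b_k^4(n^{2/5}-b_k^2)_+$. These are independent and nonnegative, with $\sum E\zeta_k^2=O(n^{9/5})$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\[
P\Big\{\sum(\zeta_k-E\zeta_k)<-n\Big\}\le\exp\Big(-\frac{n^2}{2\sum E\zeta_k^2}\Big)=O(n^{-2}).
\]
Off this event, and when the first bound holds,
\[
\sum b_k^6=n^{2/5}\sum b_k^4-\sum\zeta_k\le n^{2/5}\sum(b_k^4-Eb_k^4)+\sum Eb_k^6+n.
\]
As $b_k^4$ is a quartic polynomial in the $k$th observation, $\sum(b_k^4-Eb_k^4)=O(\sqrt n\|S\|)$. This proves (\ref{six}).\vspace{0.1in}

\noindent\emph{Step 2: reduction to a smooth function of $S$.} Assume (\ref{six}) and $\|Z\|\le4\sqrt c$. Put $v=\Pi(u^2)$ and $w=u+v\in A(\theta_0)$. Explicitly,
\[
v_k=u_k^2-M_k-a_k^T\hat V^{-1}\sum_ja_ju_j^2=O(n^{-1}b_k^2),
\]
where $M_k$ is the average of $u^2$ over the sample containing $k$. By (\ref{grad}),
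\[
\Pi\nabla F_1(w)=2\Pi\{u^2-w^2/(1+w)\},
\]
and the vector in braces has coordinates $O(n^{-3/2}b_k^3)$. Both $w$ and the minimizer $w^{(1)}$ lie in $[-1/4,1/4]^N$, and $\psi''\ge1$ on $[-1/4,1/4]$. Hence
\[
0\le F_1(w)-l(\theta_0)\le\tfrac12\|\Pi\nabla F_1(w)\|_2^2=O\Big(n^{-3}\sum b_k^6\Big).
\]
Expand each $\psi(u_k+v_k)$ in a power series and keep the monomials $u_k^iv_k^j$ with $i+2j\le5$. The total error is again $O(n^{-3}\sum b_k^6)$.

Now $n^{1/2}u_k$ and $nv_k$ are forms of degrees one and two in $Z$, and polynomials of degrees at most one and two in the $k$th observation. Their coefficients are smooth functions of $S/\sqrt n$. Summing the retained monomials over $k$ therefore involves only sample moments of order at most five, and
\[
l(\theta_0)=L(S)+O\{n^{-2}(1+\|S\|)\},\qquad L(s)=\sum_{j=2}^5n^{1-j/2}Q_j(z;s/\sqrt n).
\]
Here $Q_j$ is a form of degree $j$ in $z$. Its coefficients and their first derivatives are bounded on the ball of radius $3\epsilon_0$, uniformly in $m$ and $n$. Also $Q_2(z;0)=\|z\|^2$, because $\sum u_k^2=Z^TV^{1/2}\hat V^{-1}V^{1/2}Z$.

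Write $z=re$ with $r\ge0$ and $\|e\|=1$, and put $\rho=1+\|y\|$. On the region $r\le5\sqrt c$, $\|y\|\le2\epsilon\sqrt n$, it follows that
\begin{equation}
L=r^2+O(n^{-1/2}\rho),\qquad\partial L/\partial r=2r+O(n^{-1/2}\rho),\qquad\nabla L=O(1), \label{L}
\end{equation}
with constants independent of $\epsilon$. In the same way, $\sum u_k^3=n^{-1/2}B(Z)+O(n^{-1}\|S\|)$ for a nonrandom cubic form $B$ with bounded coefficients. Put
\[
H(z)=\kappa-\tfrac23(1-t)n^{-1/2}B(z).
\]
The coefficients of $H$ are $O(n^{-3/2})$. Since $B$ is odd, the average of $H$ over any sphere about the origin is $\kappa$.\vspace{0.1in}

\noindent\emph{Step 3: integration over a thin shell.} Let $E_0=\{l(\theta_0)\le c_N\}$ and $E_1=\{l_2^*(\theta_0)\le c\}$, and write $S'=(re,y)$. Except with probability $O(n^{-2})$, $\|S'-S\|\le n^{-2}$. When $\|Z\|\le4\sqrt c$, (\ref{event}) and Step 2 then express $E_i$ as
\[
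L(re,y)-iH(re)\le c_N+O(n^{-2}\rho),\qquad i=0,1.
\]
Choose $\epsilon$ so small that the first two error terms in (\ref{L}) are at most $\min(c,\sqrt c)/4$. For fixed $(e,y)$, the function $L-iH$ is then below $3c/4$ for $r\le\sqrt c/2$, and has slope at least $\sqrt c/2$ for $\sqrt c/2\le r\le5\sqrt c$. It crosses $c_N$ at a single point $r_i=r_i(e,y)<2\sqrt c$. By (\ref{L}) and the mean value theorem,
\begin{equation}
r_i=\sqrt c+O(n^{-1/2}\rho),\qquad r_1-r_0=\frac{H(\sqrt c\,e)}{2\sqrt c}+O(n^{-2}\rho)=O(n^{-3/2}). \label{roots}
\end{equation}

Off the exceptional events, $E_i$ thus agrees with $\{r\le r_i\}$ unless $|r-r_i|\le Kn^{-2}\rho$, for a constant $K$. This is also true when $\|Z\|>4\sqrt c$, for then both fail. By Lemma 3 in polar coordinates, the band $|r-r_i|\le Kn^{-2}\rho$ has probability $O(n^{-2})$, since $\int\rho\sup_z|g|\,dy=O(1)$. Therefore
\[
P(E_1)-P(E_0)=\int_{\|y\|\le2\epsilon\sqrt n}\int_{\|e\|=1}\int_{r_0}^{r_1}g(re,y)\,r^{d-1}\,dr\,de\,dy+O(n^{-2}),
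\]
where $de$ is counting measure if $d=1$.

By Lemma 3 and (\ref{roots}), replacing $g$ with $\phi$ costs $O(n^{-3/2}\cdot n^{-1/2})$. Under $\phi$, the variables $r$, $e$ and $y$ are independent and $e$ is uniform. The density of $r$ is $2rf_d(r^2)$, which equals $2\sqrt cf_d(c)+O(n^{-1/2}\rho)$ between $r_0$ and $r_1$. Moreover $\rho$ has bounded mean, and the restriction on $y$ removes an exponentially small mass. So (\ref{roots}) gives
\[
P(E_1)-P(E_0)=f_d(c)\,E\{H(\sqrt c\,e)\}+O(n^{-2})=\kappa f_d(c)+O(n^{-2}),
\]
which is (\ref{sharp}). \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Barndorff-Nielsen, O.E., Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika} 75, 374--378.
\item Baum, L.E., Katz, M. (1965). Convergence rates in the law of large numbers. \emph{Trans. Amer. Math. Soc.} 120, 108--123.
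\item Bergstr\"om, H. (1951). On asymptotic expansions of probability functions. \emph{Skand. Aktuarietidskr.} 34, 1--34.
\item Bhattacharya, R.N., Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.
\item Bhattacharya, R.N., Rao, R.R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley, New York.
\item DiCiccio, T., Hall, P., Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.
\item G\"otze, F., Bloznelis, M. (2021). Edgeworth approximations for distributions of symmetric statistics. arXiv:2102.03589.
\item Hall, P., La Scala, B. (1990). Methodology and algorithms of empirical likelihood. \emph{Internat. Statist. Rev.} 58, 109--127.
\item Jing, B.-Y. (1995). Two-sample empirical likelihood method. \emph{Statist. Probab. Lett.} 24, 315--319.
\item Liu, Y., Zou, C., Zhang, R. (2008). Empirical likelihood for the two-sample mean problem. \emph{Statist. Probab. Lett.} 78, 548--556.
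\item Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\item Owen, A.B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\item Owen, A.B. (1991). Empirical likelihood for linear models. \emph{Ann. Statist.} 19, 1725--1747.
\item Tsao, M. (2013). Extending the empirical likelihood by domain expansion. \emph{Canad. J. Statist.} 41, 257--274.
\item Tsao, M., Wu, F. (2013). Empirical likelihood on the full parameter space. \emph{Ann. Statist.} 41, 2176--2196.
\item Tsao, M., Wu, F. (2014). Extended empirical likelihood for estimating equations. \emph{Biometrika} 101, 703--710. arXiv:1306.1493.
\item Tsao, M., Wu, F. (2015). Two-sample extended empirical likelihood for estimating equations. \emph{J. Multivariate Anal.} 142, 1--15. arXiv:1412.7206.
\item Wu, F., Tsao, M. (2013). Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.
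\end{list}

\end{document}
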